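# Network Coding with Myopic Adversaries and Rate-Limited Informants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A myopic adversary in a linearly coded network with min-cut $C$ reads $z_{ro}$ links, overwrites $z_{wo}$ links, and does both on $z_{rw}$ links. We ask how much information must reach him from taps elsewhere in the network before his attack improves. Each of several passive informants sees $z_s\ge1$ links and sends him a one-way report, and the reports together are at most $\lambda$ packets long. Let $z_w=z_{wo}+z_{rw}\ge1$, and assume that the adversary is weak on his own, that is, $C>z_{ro}+2z_w$. For codes that must work without knowledge of the topology, we determine the capacity for all $z_s$ and $\lambda$. Informants who each see fewer than $C-2z_w$ links have no effect on it until they can forward all the packets the adversary lacks. One informant who sees $C-2z_w$ links lowers it by exactly $\lambda$, up to an explicit threshold from which it equals $C-2z_w$. We also determine the capacity with statistical secrecy for every $\lambda>0$. For $\lambda=0$ we obtain the exact error exponent of the myopic network at every rate strictly between $C-2z_w$ and $C-z_w$.

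## I. Introduction

An omniscient jammer who controls $z_w$ links reduces the throughput of a network with min-cut $C$ to $(C-2z_w)^+$ [1], [2]. A jammer with a limited view can be less harmful [3], [4]. Zhang et al. [5], for parallel links, and Li, Bitar, Jaggi and Zhang [6], for linearly coded networks of unknown topology, found the dividing line. Their adversary, James, has $z_{ro}$ read-only, $z_{wo}$ write-only and $z_{rw}$ read-write links. He thus reads $z_r=z_{ro}+z_{rw}$ links and jams $z_w=z_{wo}+z_{rw}$. The capacity from the sender Alice to the receiver Bob is $C-z_w$ if
$$g:=C-2z_w-z_{ro}$$
is positive, and $(C-2z_w)^+$ otherwise. The same condition appears in recent work on key distribution [7].

The attack for $g\le0$ reads $C-2z_w$ links and uses their contents to decide what to write on *other* links. In a network these two sets of links may be far apart, so the attack needs a channel between them. How much does that channel have to carry?

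To make the question precise, we start from an adversary with $g\ge1$, who is $g$ packets short of what the attack needs. We give him any number of remote *informants*, described by two parameters:

- **View:** each informant sees $z_s$ links of her choice. Different informants may see different links.
- **Bandwidth:** each informant sends James an arbitrary function of her view, and the reports together are at most $\lambda$ packets long.

The answer depends sharply on the view. If $z_s<C-2z_w$, the capacity stays at $C-z_w$ for every $\lambda<g$, even though the informants may jointly see the whole network. If $z_s\ge C-2z_w$, every reported symbol costs Alice one symbol of throughput until $\lambda$ reaches
$$\lambda^*=\min\Big\{z_w,\ g,\ \frac{g+z_{wo}}2\Big\}.$$
From there on the capacity is $C-2z_w$. In particular, when all jammed links are read-write, half the bandwidth needed to forward the missing packets is enough. Reading the jammed links, which has no effect on the capacity in [6], now matters.

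| | Help available to James | Capacity when $g\ge1$ |
|---|---|---|
| [5], [6] | none | $C-z_w$ |
| [1], [2] | the whole codeword | $C-2z_w$ |
| This work | informants with $1\le z_s<C-2z_w$ | $C-z_w$ if $\lambda<g$, else $C-2z_w$ |
| This work | informants with $z_s\ge C-2z_w$ | $C-z_w-\lambda$ if $\lambda<\lambda^*$, else $C-2z_w$ |

*Table I. Known and new capacities, for codes that do not know the topology.*

James can always guess a report, so our question is tied to the error exponent of the original model. The code of [6] has exponentially small error, but its exponent is not optimized. We show that for $C-2z_w<R<C-z_w$ the best exponent is $\min\{C-z_w-R,\ g,\ (g+z_{wo})/2\}$, and we attain it with codes whose complexity is polynomial in the packet length. We also show that for $\lambda>0$, keeping the message statistically secret from James costs a further $\max\{z_s,z_r+\lambda\}$ in rate.

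The closest earlier model is Langberg's partly oblivious binary channel [8], in which the jammer acts on a short arbitrary function of the codeword. In a range of parameters, Langberg shows that the loss in rate is at most the rate of that function, with a matching converse when there is no leakage. Ruzomberka, Wang and Love [9] show that the loss can vanish when the function is computationally bounded. Like them, we use a union bound over a restricted class of functions. Leakage has also been studied for the detection of additive tampering [10], [11] and for privacy in secret sharing [12]. To our knowledge, none of these works gives the capacities or the exponent above.

Our codes combine a lifted Gabidulin code [13], [14] with a nonlinear check. Testing candidates against such a check is familiar from robust secret sharing [15], and checks of limited independence are used in [16]. Counting confusing and confusable codewords separately follows [17], [6]. Our converse carries out the symmetrization attack of [5] with little communication, by rejection sampling [18] or by binning [19]. We show that no code can make both methods expensive, a trade-off similar to Simmons' bound for authentication [20].

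## II. Preliminaries

### A. Channel Model

**Notational conventions.** Packets are vectors in $\mathbb F_q^n$, and $\theta=q^n$. The packet length $n$ grows while $q$ and all other parameters stay fixed. Implied constants may depend on the fixed parameters. We write
$$k=C-z_w,\qquad f=C-2z_w,\qquad g=f-z_{ro},\qquad a=k-z_r=g+z_{wo}.$$
Throughout, $z_w\ge1$, $g\ge1$, $1\le z_s\le C$, and $\lambda\ge0$ is real.

**Network and adversarial model.** Alice sends $X\in\mathbb F_q^{C\times n}$. A *configuration* consists of the following matrices over $\mathbb F_q$: an invertible $C\times C$ matrix $T$, a $C\times z_w$ matrix $B$, and matrices $A_{ro},A_{rw},A_{wo}$ with $C$ columns and $z_{ro},z_{rw},z_{wo}$ rows. Let $A_r$ stack $A_{ro}$ and $A_{rw}$, and let $A_w$ stack $A_{rw}$ and $A_{wo}$. James observes $Z$ and chooses $S\in\mathbb F_q^{z_w\times n}$, and Bob receives $Y$, where
$$Z=A_rX,\qquad Y=TX+B(S-A_wX).\tag{1}$$
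James knows the code and chooses the configuration. Alice and Bob do not know the configuration and share no randomness.

**Remark 1.** Equation (1) covers overwriting in any acyclic linearly coded network whose unjammed transfer matrix $T$ is invertible. Let $\Delta$ be the difference between the packets James writes and those he replaces. Then $Y=TX+B\Delta$. The replaced packets are $A_0X+N\Delta$, where $N$ is nilpotent by acyclicity. If he writes $S'$, then $\Delta=S-A_wX$ with $S=(I+N)^{-1}S'$ and $A_w=(I+N)^{-1}A_0$. On a read-write link he sees a row of $S'-\Delta$, which after removing his own contribution is the corresponding row of $A_wX$.

**Informant model.** A *team* is a finite set of informants chosen by James. Informant $i$ observes $A_iX$ for some $A_i\in\mathbb F_q^{z_s\times C}$. She sends a function $J_i\in\{1,\dots,L_i\}$ of this observation, where $\prod_iL_i\le\theta^\lambda$. James then chooses $S$ as a function of $Z$ and $J=(J_i)_i$. Informants neither jam nor receive messages. They may share randomness with James, although by averaging this does not increase the worst-case error.

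At most $\lambda n\log_2q$ informants have $L_i\ge2$, and the others can be ignored. Each has $\exp(O(n\theta^{z_s}))$ deterministic strategies. Hence
$$\#\{\text{deterministic teams}\}\le\exp\big(O(n^2\theta^{z_s})\big).\tag{2}$$

**Code properties.** A code of rate $R$ has $M\ge\theta^R$ messages, a possibly stochastic encoder, and a decoder. Its *error* is the probability of incorrect decoding for a uniform message $m$, maximized over configurations, teams and jamming functions. Let $\varepsilon_n^*(R)$ be the infimum of the error over codes of rate $R$. The capacity $R^*$ is the supremum of the rates with $\varepsilon_n^*(R)\to0$.

As in the distributed setting of [6], one code must serve all networks. Our converses use only the network of $C$ parallel links. We make no claim about codes tailored to other known topologies.

**Secrecy model.** A code has *leakage* at most $\zeta$ if, for every configuration, deterministic team and pair of messages, the two conditional laws of $(Z,J)$ are within $\zeta$ in total variation. The secure capacity $R^*_{\rm sec}$ is the supremum of the rates at which error and leakage can both tend to zero.

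### B. Gabidulin Codes

Let $\ell=n-C\ge C$, $Q=q^\ell$ and $\mathbb K=\mathbb F_Q$, and identify $\mathbb K$ with $\mathbb F_q^\ell$. Note that $\theta=q^CQ$. Choose $\xi_1,\dots,\xi_C\in\mathbb K$ linearly independent over $\mathbb F_q$, and let $G\in\mathbb K^{C\times k}$ have entries $G_{ij}=\xi_i^{q^{j-1}}$. We use the maximum rank distance property [13]: for every matrix $A$ over $\mathbb F_q$ with $C$ columns,
$$\operatorname{rank}_{\mathbb K}(AG)=\min\{\operatorname{rank}A,\ k\}.\tag{3}$$
We also use the fact that there are codes with $Q^f$ codewords from which $X$ can be recovered whenever $Y-TX$ has rank at most $z_w$ for some invertible $T$ [2], [14]. Every rate below $f$ is therefore achievable with zero error, whatever James knows.

### C. Communication Scheme

*1) Encoder.* The messages are the points of a set $\mathcal U\subseteq\mathbb K^k$, to be chosen later. For the message $u$, Alice sends $X=[\,I_C\mid Gu\,]$.

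*2) Decoder.* Bob writes $Y=[\,H\mid b\,]$ with $b\in\mathbb K^C$. For every $\Pi\in\mathbb F_q^{k\times C}$ with $\operatorname{rank}(\Pi H)=k$, he computes the *candidate* $(\Pi HG)^{-1}\Pi b$. If exactly one point of $\mathcal U$ occurs as a candidate, he outputs it. Otherwise he declares an error.

The true message is always a candidate. Indeed, some $\Pi$ of rank $k$ has $\Pi B=0$, and then $\Pi H=\Pi T$ and $\Pi b=\Pi TGu$.

### D. Error Event

When bounding the error of this scheme, we enlarge James' view if necessary so that $A_r$ has rank $z_r$. Its row space still contains the rows of $A_{rw}$.

Write $S=[\,S_0\mid s\,]$ with $s\in\mathbb K^{z_w}$. By (1),
$$H=T+B(S_0-A_w),\qquad b=HGu+B(s-S_0Gu).$$
A *pattern* is a configuration together with matrices $S_0$ and $\Pi$ for which $\operatorname{rank}(\Pi H)=k$. There are $O(1)$ patterns. For a given pattern, Bob's candidate is
$$\varphi_s(u)=u+(\Pi HG)^{-1}\Pi B\,(s-S_0Gu).\tag{4}$$

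**Definition 1.** A point $u$ is *confused by $s$* if $u\in\mathcal U$ and $\varphi_s(u)\in\mathcal U\setminus\{u\}$.

For a fixed pattern and deterministic team, the value of $(Z,J)$ partitions $\mathbb K^k$ into at most $Q^{z_r}\theta^\lambda$ *cells*. Put
$$\Psi=\sum_{\text{cells }\mathcal B}\ \max_s\ \#\{u\in\mathcal B:\ u\text{ is confused by }s\}.$$
A deterministic James uses the same $s$ throughout a cell, and Bob errs on $u$ only if $u$ is confused by that $s$ for some $S_0$ and $\Pi$. Therefore
$$\text{error}\ \le\ \frac{O(1)}{|\mathcal U|}\ \max_{\text{patterns, teams}}\Psi.\tag{5}$$

### E. Main Results

All three results assume $z_w\ge1$, $C>z_{ro}+2z_w$ and $1\le z_s\le C$.

**Theorem 1 (Capacity).** Let $\lambda^*=\min\{z_w,\ g,\ (g+z_{wo})/2\}$. Then
$$R^*=\begin{cases}C-z_w&\text{if }z_s<C-2z_w\text{ and }\lambda<g,\\ C-z_w-\lambda&\text{if }z_s\ge C-2z_w\text{ and }\lambda<\lambda^*,\\ C-2z_w&\text{otherwise.}\end{cases}$$

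**Theorem 2 (Error exponent).** Let $C-2z_w<R<C-z_w$, and put
$$E(R)=\min\Big\{C-z_w-R,\ g,\ \frac{g+z_{wo}}2\Big\}.$$
Suppose that $\lambda=0$ or $z_s\ge C-2z_w$. There are constants $c_1,c_2>0$ such that, for all large $n$,
$$c_1\,q^{-n(E(R)-\lambda)^+}\ \le\ \varepsilon_n^*(R)\ \le\ c_2\,n^2\,q^{-n(E(R)-\lambda)^+}.$$
A code meeting the upper bound with probability at least $1-2^{-n}$ can be sampled in time polynomial in $n$. Its encoder and decoder are deterministic and run in time polynomial in $n$, for fixed $q$ and $C$.

**Theorem 3 (Secrecy).** If $\lambda>0$, then
$$R^*_{\rm sec}=\big(R^*-\max\{z_s,\ z_r+\lambda\}\big)^+.$$

For example, let $C=6$, $z_{ro}=0$ and $z_w=2$. If $z_s=1$, the capacity is $4$ for $\lambda<2$ and then drops to $2$. If $z_s\ge2$ and both jammed links are write-only, it falls continuously from $4$ to $2$ as $\lambda$ goes from $0$ to $2$. If instead both are read-write, it is $4-\lambda$ for $\lambda<1$ and jumps to $2$ at $\lambda=1$.

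## III. Analysis

### A. Sketch of the Achievability Proof

We choose $\mathcal U$ at random with density $p$. A false candidate should then lie in $\mathcal U$ with probability about $p$. By (5), we want $\Psi$ to be about $p^2Q^k$.

We first show that a set of limited independence achieves this without informants, up to a factor $O(n^2)$, for $p$ as small as about $\theta^{-E(R)}$. Arbitrary reports cost at most a further factor $\theta^\lambda$.

For informants with $z_s<f$ we avoid that factor. The maps $\varphi_s$ preserve a partition of $\mathbb K^k$ into $Q^f$ cosets. For a fully random $\mathcal U$, the quantity $\Psi$ is thus a function of $Q^f$ independent variables. It is concentrated well enough for a union bound over all teams, since by (2) a team has only about $Q^{z_s}$ degrees of freedom. This second code is not claimed to be efficient.

### B. Detailed Proof of the Achievability

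**Lemma 1.** Fix a pattern.

(a) The points of $\mathbb K^k$ that give a particular observation $Z$ form an affine subspace $\mathcal A$ of dimension $a$. For every $s$, the image $\varphi_s(\mathcal A)$ has dimension at least $g$. In particular, the fibres of $\varphi_s$ on $\mathcal A$ have at most $Q^{z_{wo}}$ points.

(b) There is a subspace of dimension $z_w$ each of whose $Q^f$ cosets is mapped into itself by every $\varphi_s$.

*Proof.* (a) The observation is equivalent to $A_rGu$, and $A_rG$ has rank $z_r$ by (3). So $\dim\mathcal A=k-z_r=a$.

The linear part of $\varphi_s$ is $(\Pi HG)^{-1}\Gamma G$, where $\Gamma=\Pi(T-BA_w)$. The matrix $\Pi T=\Gamma+\Pi BA_w$ has rank $k$, and its rows lie in the span of the rows of $\Gamma$, $A_r$ and $A_{wo}$. Hence $A_r$ and $\Gamma$ together have rank at least $k-z_{wo}$. By (3),
$$\dim\varphi_s(\mathcal A)=\operatorname{rank}\begin{bmatrix}A_rG\\ \Gamma G\end{bmatrix}-\operatorname{rank}(A_rG)\ge k-z_{wo}-z_r=g.$$

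(b) By (4), any $z_w$-dimensional subspace containing the columns of $(\Pi HG)^{-1}\Pi B$ will do. ∎

The next lemma is a form of the disjointness lemma of Erdős and Tetali [21].

**Lemma 2.** Let $\mathcal U$ be a random set that contains any $i\le2t$ given distinct points with probability at most $p^i$. Let $\mathcal F$ be an indexed family of $j$-element sets, where $j\in\{1,2\}$. Let $\mu$ be the largest number of pairwise disjoint members of $\mathcal F$ contained in $\mathcal U$. Then
$$\Pr\big(\mu>t+2p^j|\mathcal F|\big)\le2^{-t}.$$

*Proof.* The expected number of ordered $t$-tuples of pairwise disjoint members contained in $\mathcal U$ is at most $(p^j|\mathcal F|)^t$. On the stated event there are at least $(\mu-t)^t>(2p^j|\mathcal F|)^t$ such tuples. Apply Markov's inequality. ∎

Below, $t=cn$ for a sufficiently large integer constant $c$, so that Lemma 2 survives union bounds over $2^{O(n)}$ families.

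#### 1) Informants with an arbitrary view

**Lemma 3.** For $f<R<k$ and every $z_s$, there are codes of rate $R$ with error $O(n^2\theta^{\lambda-E(R)})$ and the computational properties stated in Theorem 2.

*Proof.* Put $r=\lfloor\min\{k\ell-nR,\ g\ell,\ a\ell/2\}\rfloor$ and $p=q^{-r}$. Then
$$p=O(\theta^{-E(R)}),\qquad pQ^k\ge\theta^R,\qquad pQ^g\ge1,\qquad p^2Q^a\ge1.\tag{6}$$
Identify $\mathbb K^k$ with $\mathbb F_q^{k\ell-r}\times\mathbb F_q^r$ and with $\mathbb F_{q^{k\ell}}$. Choose a uniformly random polynomial of degree less than $2t$ over $\mathbb F_{q^{k\ell}}$, and let $h(x)$ consist of the first $r$ coordinates of its value at $(x,0)$. Set
$$\mathcal U=\{(x,h(x)):x\in\mathbb F_q^{k\ell-r}\}.$$
Then $|\mathcal U|=pQ^k$. The values of $h$ are uniform and $2t$-wise independent, so Lemma 2 applies. With probability at least $1-2^{-n}$, both of the following hold.

- (P1) For every $j$, every affine subspace of $\mathbb K^k$ of dimension $j$ contains at most $3t\max\{1,pQ^j\}$ points of $\mathcal U$.
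- (P2) For every pattern, every $s$ and every $\mathcal A$ as in Lemma 1, the set $\mathcal U$ contains at most $3tp^2Q^a$ disjoint pairs $\{u,\varphi_s(u)\}$ with $u\in\mathcal A$ and $\varphi_s(u)\ne u$.

We claim that each $s$ confuses at most $24t^2p^2Q^a$ points of $\mathcal A$. Let $e$ be the dimension of the fibres of $\varphi_s$ on $\mathcal A$. By Lemma 1 and (6), $pQ^{a-e}\ge1$.

Suppose first that $pQ^e\ge1$. By (P1), $\varphi_s(\mathcal A)$ contains at most $3tpQ^{a-e}$ points of $\mathcal U$, and each has at most $3tpQ^e$ preimages in $\mathcal A\cap\mathcal U$. The claim follows.

Suppose next that $pQ^e<1$. By (P1), each fibre contains at most $3t$ points of $\mathcal U$. So any point belongs to at most $3t+1$ of the pairs $\{u,\varphi_s(u)\}$ with $u\in\mathcal A$ confused. Each such pair meets a member of a maximal disjoint subfamily. By (P2), the number of confused points is at most $2(3t+1)\cdot3tp^2Q^a\le24t^2p^2Q^a$.

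Every cell lies in some $\mathcal A$, so $\Psi\le Q^{z_r}\theta^\lambda\cdot24t^2p^2Q^a=24t^2\theta^\lambda p^2Q^k$. Now (5) and (6) give the error bound. Encoding evaluates one polynomial. Decoding solves at most $q^{kC}$ linear systems and evaluates the polynomial once for each. ∎

#### 2) Informants who each see fewer than $C-2z_w$ links

**Lemma 4.** If $z_s<f$ and $\lambda<g$, every rate below $k$ is achievable with a deterministic encoder.

*Proof.* Take any $\delta>0$ with $4\delta<1$ and $2\delta<g-\lambda$. Put each point of $\mathbb K^k$ in $\mathcal U$ independently with probability $p=Q^{-\delta}$. Fix a pattern and a deterministic team. The cells are then fixed and do not depend on $\mathcal U$.

*Expectation.* Fix a cell $\mathcal B$ and a value $s$, and consider the pairs $\{u,\varphi_s(u)\}$ with $u\in\mathcal B$ and $\varphi_s(u)\neq u$. By Lemma 1(a), each pair meets at most $2Q^{z_{wo}}$ others. Greedy colouring splits them into at most $3Q^{z_{wo}}$ classes of pairwise disjoint pairs.

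Apply Lemma 2 to every class. With probability at least $1-Q^{-k}$, for all $\mathcal B$ and $s$ simultaneously, at most $3tQ^{z_{wo}}+2p^2|\mathcal B|$ points of $\mathcal B$ are confused by $s$. Since $\Psi\le Q^k$ always, and $z_r+z_{wo}=k-g$,
$$\mathbb E\Psi\le1+3tQ^{k-g}\theta^\lambda+2p^2Q^k\le3p^2Q^k$$
for large $n$. The last step uses $2\delta<g-\lambda$.

*Concentration.* McDiarmid's inequality [22] concerns a function of $N$ independent variables that changes by at most $D$ when one variable changes. Such a function exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/(ND^2))$.

Take as variables the intersections of $\mathcal U$ with the $Q^f$ cosets of Lemma 1(b). Whether $u$ is confused by $s$ depends only on the variable of its own coset. Changing one variable therefore changes the term of each cell by at most the number of its points in that coset, and changes $\Psi$ by at most $Q^{z_w}$. Hence
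$$\Pr(\Psi>4p^2Q^k)\le\exp\Big(-\frac{2p^4Q^{2k}}{Q^{f+2z_w}}\Big)=\exp(-2Q^{f-4\delta}).$$

*Union bound.* By (2) and $z_s\le f-1$, there are $\exp(O(n^2Q^{f-1}))$ patterns and teams. Since $4\delta<1$, with probability tending to one we have $\Psi\le4p^2Q^k$ for all of them. By Chebyshev's inequality, $|\mathcal U|\ge Q^{k-\delta}/2$ with probability tending to one. The error is then $O(p)$ by (5), and $\delta$ can be arbitrarily small. ∎

Lemmas 3 and 4, with the zero-error codes of Section II-B, prove the achievability parts of Theorems 1 and 2.

### C. Converse

We work on $C$ parallel links with an arbitrary code, whose encoder may be stochastic.

A *split* is a partition of the links into sets $\mathcal O,\mathcal D,\mathcal W_1,\mathcal W_2,\mathcal N$, together with subsets $\mathcal V_i\subseteq\mathcal W_i$, such that
$$|\mathcal O|\le z_{ro},\qquad|\mathcal V_i|\le z_{rw},\qquad|\mathcal W_i|+|\mathcal N|=z_w.$$
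In attack $i\in\{1,2\}$, James reads $\mathcal O\cup\mathcal V_i$, overwrites $\mathcal W_i$, and writes zeros on $\mathcal N$. The *standard split* has $|\mathcal O|=z_{ro}$, $|\mathcal D|=g$, $|\mathcal V_i|=z_{rw}$ and $\mathcal N=\emptyset$.

Let $o,d,w_i,v_i$ be Alice's packets on the corresponding sets, and let $y_i$ be her packets on $\mathcal W_i\setminus\mathcal V_i$. We write $P(\cdot)$ for probability mass functions under the law of $(m,X)$. Evaluated at the realized values, they are random variables. Define
$$\alpha_i=\frac{P(w_i\mid o,d)}{P(w_i\mid o)},\qquad\beta_i=\frac1{P(d\mid o,v_i)},\qquad\chi=\mathbb E\,P(m\mid o,d).$$
Roughly, $\alpha_i$ possible reports suffice to point James to fake packets that fit $d$, and $\beta_i$ suffice to tell him $d$ itself.

**Lemma 5.** Fix a split.

(a) If James is given $d$, he can force error at least $(1-\chi)/2$.

(b) Let $L$ be a positive integer, and put $\eta_i=\Pr(\alpha_i>L/2\text{ and }\beta_i>L/2)$. With one informant who sees $(o,d)$ and has $L$ possible reports, James can force error at least
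$$\tfrac18\big(\tfrac12-\eta_1-\eta_2-\chi\big).$$

*Proof.* Draw $(m,X)$. Then draw $(m',X')$ from the same law conditioned on having the same $(o,d)$, independently given $(o,d)$. The two pairs are exchangeable, and $\Pr(m=m')=\chi$. Let $Y^*$ consist of $o,d,w_1',w_2$ and zeros on $\mathcal N$.

(a) In attack $i$, James writes a sample from $P(w_i\mid o,d)$. The true message and Bob's input have the law of $(m,Y^*)$ in attack 1, and of $(m',Y^*)$ in attack 2. So the two error probabilities sum to at least $\Pr(m\ne m')$.

(b) We describe attack 1. A shared fair coin selects one of two methods.

*Sampling.* For each value of $o$, the parties share $L$ independent samples from $P(w_1\mid o)$. The informant scans the list for the actual $o$. She accepts a sample $w$ with probability $\alpha_1(o,d,w)/L$ if this is at most one, and rejects it otherwise. She reports the index of the first accepted sample, or $1$ if there is none, and James writes that sample.

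Each trial is accepted with probability at most $1/L$. So any $w$ with $\alpha_1(o,d,w)\le L$ is written with probability at least
$$\sum_{j=0}^{L-1}\Big(1-\frac1L\Big)^j\frac{P(w\mid o,d)}L\ \ge\ \frac12P(w\mid o,d).$$

*Binning.* The parties share a uniformly random function $h$ with $L$ values, and the informant reports $h(d)$. James lists the values $\tilde d$ with $P(\tilde d\mid o,v_1)\ge2/L$, of which there are at most $L/2$. If exactly one has the reported hash, he writes a sample from $P(w_1\mid o,\tilde d)$. Otherwise he writes zeros. When $\beta_1\le L/2$, the true $d$ is on the list and is the only match with probability at least $1/2$.

Combining the methods, given $(m,X)$, James writes $w$ with probability at least $\frac14P(w\mid o,d)$ whenever $\alpha_1(o,d,w)\le L/2$ or $\beta_1(X)\le L/2$. Attack 2 is symmetric, with $(m',X')$ as the true pair. Define
$$\mathcal G_1=\{\alpha_1(X')\le L/2\ \text{ or }\ \beta_1(X)\le L/2\},\qquad \mathcal G_2=\{\alpha_2(X)\le L/2\ \text{ or }\ \beta_2(X')\le L/2\}.$$
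The two error probabilities are at least $\frac14\Pr(\mathcal G_1,\ \mathrm{Dec}(Y^*)\ne m)$ and $\frac14\Pr(\mathcal G_2,\ \mathrm{Dec}(Y^*)\ne m')$. The larger of them is therefore at least $\frac18\Pr(\mathcal G_1,\ \mathcal G_2,\ m\ne m')$.

It remains to show that $\Pr(\mathcal G_i^c)\le\frac14+\eta_i$. Given $(o,d)$, let $\pi$, $\pi'$ and $\eta$ be the conditional probabilities of $\alpha_i>L/2$, of $\beta_i>L/2$, and of both for the same codeword. Then $\pi+\pi'\le1+\eta$. By conditional independence of $X$ and $X'$,
$$\Pr(\mathcal G_i^c\mid o,d)=\pi\pi'\le\frac{(1+\eta)^2}4\le\frac14+\eta.$$
Averaging over $(o,d)$ completes the proof. ∎

To bound $\eta_i$, set $\kappa=100$ and drop the index $i$. We use two elementary facts.

- (F1) If $x$ takes at most $N$ values, then for any $x'$ we have $P(x\mid x')\ge1/(\kappa N)$, except with probability $1/\kappa$. This follows by summing the smaller masses.
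- (F2) If the code has error at most $\varepsilon$, then $P(m\mid o,d,w)\ge1/\kappa$, except with probability $\varepsilon+1/\kappa$. Indeed, James may zero the other $z_w$ links, so some function $\hat m$ of $(o,d,w)$ equals $m$ with probability at least $1-\varepsilon$. The event that $m=\hat m$ while $P(\hat m\mid o,d,w)<1/\kappa$ has probability at most $1/\kappa$.

**Lemma 6.** Consider the standard split and a code of rate $R\in(f,k)$ with error at most $\varepsilon$. Then $\min\{\alpha,\beta\}\le\kappa^3\theta^{E(R)}$, except with probability $\varepsilon+3/\kappa$.

*Proof.* We give one bound for each term in $E(R)=\min\{k-R,\ g,\ a/2\}$. Only the bound for the smallest term is needed.

By (F2), $P(o,d,w)\le\kappa P(m,o,d,w)\le\kappa/M$. Apply (F1) to $P(o,d)$ and to $P(w\mid o)$. Except with probability $\varepsilon+3/\kappa$,
$$\alpha=\frac{P(o,d,w)}{P(o,d)\,P(w\mid o)}\le\frac{\kappa^3\theta^{f+z_w}}M\le\kappa^3\theta^{k-R}.$$

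By (F1), $\beta\le\kappa\theta^g$, except with probability $1/\kappa$.

For the third term, Bayes' rule gives $\alpha=P(d\mid o,v,y)/P(d\mid o)$. Apply (F1) to $P(d\mid o)$ and to $P(y\mid o,v)$. Except with probability $2/\kappa$,
$$P(d,y\mid o,v)=\alpha\,P(d\mid o)\,P(y\mid o,v)\ \ge\ \frac{\alpha}{\kappa^2\theta^{a}}.\tag{7}$$
The left side is at most $P(d\mid o,v)=1/\beta$. Hence $\alpha\beta\le\kappa^2\theta^a$, and so $\min\{\alpha,\beta\}\le\kappa\theta^{a/2}$. ∎

Note that (7) holds for every code, whatever its rate and error.

*Proof of the lower bound in Theorem 2.* Use the standard split and $L=\lceil2\kappa^3\theta^{E(R)}\rceil$. Let $\varepsilon$ be the error of the code against one informant who sees $f$ links and has $L$ possible reports. Since $P(m,o,d)\le1/M$,
$$\chi=\sum_{o,d,m}P(m,o,d)\,P(m\mid o,d)\le\theta^f/M\le\theta^{f-R}.\tag{8}$$
Lemmas 5 and 6 give $8\varepsilon\ge\frac12-2\varepsilon-\frac6\kappa-\theta^{f-R}$. Thus $\varepsilon\ge1/25$ for large $n$.

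The available number of reports is $L'=\lfloor\theta^\lambda\rfloor$. If $L'\ge L$ we are done. Otherwise the parties share a uniformly random $L'$-subset of the $L$ reports, and the informant sends the position of her report in this subset whenever it lies there. That event has probability $L'/L$ and is independent of the original attack. The error is therefore at least $L'/(25L)=\Omega(\theta^{\lambda-E(R)})$.

If $\lambda=0$, then $L'=1$ and the informant can be removed, so no condition on $z_s$ is needed. ∎

*Proof of the converse in Theorem 1.* Zeroing $z_w$ links leaves Bob with $\theta^k$ possible inputs, so $R^*\le k$.

If $\lambda\ge g$, then $g$ informants can each forward one packet of $d$ in the standard split. By Lemma 5(a) and (8), no rate above $f$ is achievable.

If $z_s\ge f$, Theorem 2 excludes every $R\in(f,k)$ with $E(R)\le\lambda$, and hence every larger rate. This gives $R^*\le k-\lambda$ when $\lambda<\lambda^*$. When $\lambda\ge\lambda^*$ it gives $R^*\le f$, because $E(R)\le\lambda^*$ on $(f,k)$. ∎

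### D. Secrecy Capacity

We now prove Theorem 3. Let $\lambda>0$ and $\nu=\max\{z_s,\ z_r+\lambda\}$.

*Achievability.* We use random binning, as for the wiretap channel [23]. Let $R>0$ and $R+\nu<R'<R^*$. By Section III-B there are deterministic codes of rate $R'$ with vanishing error. Put $M=\lceil\theta^R\rceil$, and delete fewer than $M$ codewords so that $M$ divides their number. For large $n$ this at most doubles the error.

Partition the codewords uniformly at random into $M$ bins of equal size $M'=\Omega(\theta^{R'-R})$. To send $m$, Alice sends a uniform codeword from bin $m$. The transmitted codeword is uniform over the code, so the error still vanishes.

Fix a bin, a matrix $A_r$, a deterministic team and a set $\mathcal T$ of values of $(Z,J)$. Compare the fraction of the bin whose view lies in $\mathcal T$ with the same fraction for the whole code. By Hoeffding's inequality for sampling without replacement [24], they differ by more than $1/n$ with probability at most $2\exp(-2M'/n^2)$.

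There are at most $2^{\theta^{z_r+\lambda}}$ sets $\mathcal T$. By (2), the total number of choices is $\exp(O(n^2\theta^\nu))$. Since $R'-R>\nu$, some partition works for all of them, and its leakage is at most $2/n$.

*Converse.* Consider codes of rate $R>0$ whose error $\varepsilon$ and leakage $\zeta$ tend to zero, on the parallel network. Call a function $x$ of the codeword *hiding* if its conditional laws given any two messages are within $\zeta$. The following are hiding:

- James' view, for any deterministic team.
- Any $z_r$ packets together with any $\lfloor\lambda n\rfloor$ further symbols, since informants can forward those symbols.
- Any $z_s$ packets, since for large $n$ an informant can report the one-bit outcome of an optimal test between two messages.

Functions of hiding variables are hiding. We need one more fact.

- (F3) If $x$ is hiding, then $P(m\mid x)\le2/M$, except with probability $2\zeta$. Indeed, the law of $(m,x)$ is within $\zeta$ of the product of its marginals. Under that product, the exceptional event has at most half its true probability.

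In particular, if $(o,d)$ is hiding then $\chi\le2/M+2\zeta\to0$.

*Step 1: $R\le k-\nu$.* Let James zero $z_w$ links. Of the remaining $kn$ symbols, listed packet by packet, the first $\min\{\lfloor\nu n\rfloor,kn\}$ form a hiding variable $x$. Each value of $x$ extends to at most $q\theta^{(k-\nu)^+}$ values of $Y$, and $P(m,Y)\le P(x)P(m\mid x)$. By (F3), Bob is correct with probability at most $2\zeta+2q\theta^{(k-\nu)^+}/M$. Since $R>0$, this forces $R\le k-\nu$. In particular $z_s<k$.

*Step 2: $\lambda<g$.* Otherwise the informants can forward $d$ in the standard split. Then $(o,d)$ is hiding, and Lemma 5(a) gives error at least $1/2-o(1)$.

If $z_s<f$, Steps 1 and 2 give $R\le R^*-\nu$. Assume from now on that $z_s\ge f$, and put $L=\lfloor\theta^\lambda\rfloor$.

*Step 3: $R\le k-z_s-\lambda$.* Use the split with
$$\mathcal O=\mathcal V_i=\emptyset,\qquad|\mathcal D|=z_s,\qquad|\mathcal W_i|=k-z_s,\qquad|\mathcal N|=z_s-f.$$
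Here $d$ is hiding, so $\chi\to0$. By (F2) and (F3), $P(d,w)\le\kappa P(m,d)\le2\kappa P(d)/M$. Apply (F1) to $P(w)$. Except with probability $\varepsilon+2\zeta+2/\kappa$,
$$\alpha=\frac{P(d,w)}{P(d)P(w)}\le2\kappa^2\theta^{k-z_s-R}.$$
If $R>k-z_s-\lambda$, this is at most $L/2$ for large $n$. Then $\eta_i\le2/\kappa+o(1)$, and Lemma 5(b) contradicts $\varepsilon\to0$.

*Step 4: $R\le a-2\lambda$.* Suppose not, and use the standard split. Again $\chi\to0$, since $(o,d)$ consists of $f\le z_s$ packets. We show that when $\alpha$ and $\beta$ are both large, a hash of $d$ reveals too much about the message.

Let $h$ be a uniformly random function with $L$ values, let $J=h(d)$, and write $P_h$ for mass functions with $h$ fixed. Given $(m,X)$, the mean over $h$ of $P_h(J\mid o,v)$ is at most $1/\beta+1/L$. By Markov's inequality, except with probability $1/\kappa$,
$$P_h(J\mid o,v)\le\kappa(1/\beta+1/L).\tag{9}$$
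Suppose that $\alpha>L/2$ and $\beta>L/2$, and that (7), (9) and the inequality in (F2) hold. Then
$$P_h(m\mid o,v,J)\ \ge\ \frac{P(m\mid o,d,w)\,P(d,y\mid o,v)}{P_h(J\mid o,v)}\ \ge\ \frac{L^2}{6\kappa^4\theta^a}.$$
Because $R>a-2\lambda$, this exceeds $2/M$ for large $n$. For each fixed $h$, the triple $(o,v,J)$ is hiding, so by (F3) this happens with probability at most $2\zeta$. Hence $\eta_i\le2\zeta+\varepsilon+4/\kappa$, and Lemma 5(b) again contradicts $\varepsilon\to0$.

Since $a=k-z_r$, Steps 3 and 4 together say that $R\le k-\lambda-\nu$. As $R>0$, they also give $\lambda<k-z_s\le z_w$ and $\lambda<a/2$. With Step 2 we obtain $\lambda<\lambda^*$, so $R^*=k-\lambda$ by Theorem 1. Thus $R\le R^*-\nu$ in this case too. ∎
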